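# Learning from positive and unlabeled statistical queries with no bound on the weight of the target

Claude

*Autonomous unpublished manuscript*

**Abstract**

Denis, Gilleron and Letouzey showed that a class learnable from statistical queries is learnable from positive and instance statistical queries, provided that a lower bound on the weight $D(f)$ of the target is available. Their running time is polynomial in the inverse of this bound. They left open whether the bound is needed, and how to learn when the positive class is rare. We answer both questions. First, no bound is needed: the models SQ and POSQ are equivalent. Second, any statistical query learner yields a learner whose precision and recall are both at least $1-\varepsilon$, however small the unknown weight is. Its number of queries grows only as $\log(1/(\varepsilon D(f)))$. The tolerance of its positive queries is proportional to $\varepsilon$, independently of the weight, and that of its instance queries is proportional to $\varepsilon D(f)$. We show that both tolerances have the optimal dependence on $\varepsilon$ and $D(f)$. Finally, we prove that the equivalence fails when the distribution is fixed.

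*Keywords:* PAC learning; Statistical query model; Positive and unlabeled data; Imbalanced classes; Boosting

## 1. Introduction

Many data sets record the members of one class only. A bank keeps a file of confirmed frauds, for example, and all its other transactions are unlabeled. A classifier must then be built from positive and unlabeled data (see [3] for a survey). The proportion of positive instances, called the *weight* of the target, is usually unknown and often very small.

A general approach is to convert existing supervised algorithms. Many of them fit the statistical query (SQ) model of Kearns [9], in which the learner sees only estimates of probabilities. Denis [5] defined its counterpart for positive and unlabeled data, the POSQ model. Two questions arise:

- Is every SQ learnable class POSQ learnable?
- At what cost can a rare target be learned, given that the empty hypothesis already has a small error?

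Denis [5] answered the first question when the weight can be estimated. Denis, Gilleron and Letouzey [6] showed that a lower bound on the weight is enough, at a cost polynomial in its inverse. They stated both the general case and the problem of imbalanced classes as open.

Other work concerns learners which see examples. Liu et al. [11] and Mansouri and Ben-David [12] bound sample sizes without knowing the weight, by an empirical minimization which need not be efficient. Lee, Mehrotra and Zampetakis [10] allow imperfect unlabeled data, which we do not. Their efficient algorithm needs polynomial approximations of the concepts and, again, a known lower bound on the weight. For rare targets, the closest work is by De, Diakonikolas and Servedio [4]. Under the uniform distribution, they reach an error small relative to the weight by combining an SQ learner with counting and sampling procedures and a *densifier*. The densifier finds a set in which the target is not rare, and it is designed separately for each class.

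In this paper, we prove that SQ and POSQ are equivalent. We then give a generic algorithm which reaches high precision and recall under any distribution, and which needs only an SQ learner of constant accuracy. Its number of queries is logarithmic in the inverse of the weight, and the tolerance of its positive queries does not depend on the weight. When it is run on examples, the number of positive examples is therefore logarithmic in the inverse of the weight, up to a doubly logarithmic factor. The reductions of [5,6] give a polynomial dependence for the same goal.

We borrow three ideas. Mixing the positive distribution into the hidden one comes from Denis's simulation of noisy examples [5]. Trying several values of the weight and testing the resulting hypotheses comes from [6]. Boosting was brought to the SQ model by Aslam and Decatur [1], and capping the boosting weights is the idea behind smooth boosting [2,7]. The difficulty in combining them is that the negative part of the distribution is known only as a difference involving the unknown weight. We must simulate it, test hypotheses against it and decide when to stop, without making positive queries more precise as the target gets rarer.

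Section 2 gives the models. The equivalence is proved in Section 3, and the main result, on imbalanced classes, in Section 4. Section 5 contains the lower bounds.

## 2. Learning models

### 2.1. Statistical queries on labeled data

Let $\mathcal C$ be a concept class, $f\in\mathcal C$ a target over the instance space $X=X_n$, and $D$ a distribution on $X$. As in [6], the learner knows $n$ and $size(f)$. We identify a set with its indicator function and write $\bar h$ for the complement of $h$. For a measure $\mu$ and a function $\varphi$, we write $\mu(\varphi)$ for the integral of $\varphi$.

A *statistical query* is a polynomially decidable set $A$ together with a tolerance $\tau$. The oracle returns $D(f\cap A)$ and $D(\bar f\cap A)$, each with an arbitrary error of at most $\tau$.

We call $L$ an *$(\eta,q,\tau)$-learner* if, for every target, every distribution and all valid answers, it makes at most $q$ queries of tolerance $\tau$ and outputs $h$ with $D(f\Delta h)\le\eta$. We assume $q\ge1$ and $\tau\le\eta\le1/2$, decreasing $\tau$ if necessary. The class is *SQ learnable* if one algorithm achieves this for every $\eta$, with $q$, $1/\tau$ and running time polynomial in $n$, $size(f)$ and $1/\eta$.

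We shall also run $L$ on invalid answers. A run is discarded if it exceeds the resource bounds of $L$ or does not output a well-formed hypothesis.

### 2.2. Statistical queries on positive and unlabeled data

Let $p=D(f)$ be the weight of the target. We suppose $p>0$, so that the conditional distribution $P=D_f$ exists. Let $\nu(A)=D(\bar f\cap A)$ be the negative part of $D$. Then

$$D=pP+\nu. \tag{1}$$

In the POSQ model, a *positive query* returns $P(A)$ and an *instance query* returns $D(A)$, within the requested tolerance. We may assume that answers lie in $[0,1]$. POSQ learnability is defined like SQ learnability, with these two oracles. The inclusion $POSQ\subseteq SQ$ is known [5; 6, Eq. (4)]. In the other direction, the following holds.

**Proposition 1** (Denis, Gilleron and Letouzey [6, Proposition 6]). *Let $\mathcal C$ be SQ learnable. There is an algorithm using positive and instance queries which, given $\varepsilon$ and $\gamma>0$, outputs $h$ with $D(f\Delta h)\le\varepsilon$ whenever $p\ge\gamma$. Its running time and inverse tolerances are polynomial in $n$, $size(f)$, $1/\varepsilon$ and $1/\gamma$.*

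When $p$ is small, a small error says little. We therefore use a stronger criterion. Given $\varepsilon\in(0,1)$ and $\gamma\in[0,1]$, we require

$$P(\bar h)\le\varepsilon\quad\text{and}\quad \nu(h)\le\varepsilon\rho,\qquad\text{where }\rho=\max(p,\gamma). \tag{2}$$

Here $\gamma$ is chosen freely by the user, and nothing is assumed about $p$. For any $\gamma$, (2) gives $D(f\Delta h)\le2\varepsilon\rho$. For $\gamma=0$, it implies that the *recall* $D(f\cap h)/D(f)$ and the *precision* $D(f\cap h)/D(h)$ are both at least $1-\varepsilon$. See [8] for the relation between these measures and the error.

It is convenient to allow queries $\varphi:X\to[0,1]$. Such a query of tolerance $\theta$ is simulated by $O(\log(2/\theta))$ set queries of tolerance $\theta/4$, one for each leading binary digit of $\varphi$. Our query counts refer to $[0,1]$-valued queries, and our lower bounds hold for them too.

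## 3. Learning with no information on the weight

### 3.1. A generic algorithm for reweighted data

The algorithm STEP of Fig. 1 receives a weighting $u$ of the positive instances and a weighting $w$ of the negative ones, both functions from $X$ to $[0,1]$. It also receives two numbers $a,b\in(0,1]$. The input is *admissible* if

$$P(u)\le a,\qquad \nu(w)\le b,\qquad pa\le b. \tag{3}$$

The aim is to make the weighted error

$$E(h)=\frac{P(u\bar h)}{a}+\frac{\nu(wh)}{b}$$

small. The case $u=w=1$ is enough for the equivalence of the models. The general case is used in Section 4.

> **STEP**$(u,w,a,b)$
>
> **parameter:** an $(\eta,q,\tau)$-learner $L$; set $\sigma=\tau/4$.
> Below, $\hat P$ denotes the answer to a positive query of tolerance $\sigma a$, and $\hat D$ the answer to an instance query of tolerance $\sigma b$.
>
> **Guesses for the weight**
> Set $y=\hat P(w)$, $z=\hat D(w)$ and $c=\max(y,a)$.
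> Let $G$ be the set of integer multiples $t$ of $\sigma b/c$ with $0\le t\le2b/a$ and $|z-ty|\le2b$.
> Set $\bar p=\max G$.
>
> **Simulation**
> For each $t\in G$, run $L$. For a set $A$, put
> $$\hat M^+(A)=\frac{\hat P(uA)}a+\frac{\hat P(wA)}c,\qquad \hat M^-_t(A)=\frac{\hat D(wA)-t\hat P(wA)}b,$$
> and let $\hat m_t=\hat M^+(X)+\hat M_t^-(X)$.
> Answer the query $A$ with $\frac14\big(\hat M^+(A)+(4-\hat m_t)\hat P(A)\big)$ for the positive part and $\frac14\hat M^-_t(A)$ for the negative part.
>
> **Selection**
> Among the hypotheses obtained, output one minimizing
> $$\hat s(h)=\frac{\hat P(u\bar h)}a+\frac{\hat D(wh)-\bar p\,\hat P(wh)}b.$$

*Fig. 1. Learning on reweighted data.*

The first stage locates $p$ only as accurately as the weighting $w$ requires, so the number of guesses does not depend on $a$ or $b$. In the second stage, $L$ is run on an artificial distribution with the same target. The third stage uses an overestimate of $p$. Up to an additive constant, the only effect of overestimating is an extra penalty on false negatives, and the term $\hat P(wA)/c$ of the simulation makes $L$ keep this penalty small.

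### 3.2. Proof of the algorithm

Throughout this subsection the input is admissible. Note that $P(w)\le y+\sigma a\le2c$.

**Lemma 2.** *The set $G$ has at most $4/\sigma+1$ elements. It contains some $t^*$ with $0\le t^*-p\le\sigma b/c$. Moreover, $0\le\bar p-p\le5b/c$.*

**Proof.** Let $t^*$ be the least multiple of $\sigma b/c$ which is at least $p$. Since $p\le b/a$ and $c\ge a$, we have $t^*\le2b/a$. By (1),

$$z-t^*y=(z-D(w))+\nu(w)+p(P(w)-y)-(t^*-p)y.$$

The four terms have absolute values at most $\sigma b$, $b$, $\sigma b$ and $\sigma b$. As $\sigma\le1/8$, it follows that $t^*\in G$.

The set $G$ lies in an interval of length at most $4b/c$. This follows from $|z-ty|\le2b$ if $c=y$, and from $0\le t\le2b/a$ if $c=a$. Hence $|G|\le4/\sigma+1$ and $p\le t^*\le\bar p\le t^*+4b/c\le p+5b/c$. □

Define two measures by

$$M^+(A)=\frac{P(uA)}a+\frac{P(wA)}c,\qquad M^-(A)=\frac{\nu(wA)}b.$$

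Their total mass $m=M^+(X)+M^-(X)$ is at most $1+2+1=4$. Thus

$$D'=\tfrac14\big(M^++M^-+(4-m)P\big)$$

is a probability distribution. The measures $M^+$ and $P$ are carried by $f$, and $M^-$ is carried by $\bar f$.

**Lemma 3.** *The run with guess $t^*$ outputs a hypothesis $h^*$ with $D'(f\Delta h^*)\le\eta$.*

**Proof.** For each queried set $A$, and for $A=X$, we have

$$|\hat M^+(A)-M^+(A)|\le\sigma+\sigma a/c\le2\sigma.$$

By (1) and Lemma 2,

$$|\hat M^-_{t^*}(A)-M^-(A)|\le\frac{\sigma b+t^*\sigma a+(t^*-p)P(w)}b\le\sigma+2\sigma+2\sigma=5\sigma.$$

In particular $|\hat m_{t^*}-m|\le7\sigma$, so

$$|(4-\hat m_{t^*})\hat P(A)-(4-m)P(A)|\le7\sigma\hat P(A)+(4-m)\sigma a\le11\sigma.$$

The two answers given to $L$ therefore differ from $D'(f\cap A)$ and $D'(\bar f\cap A)$ by at most $13\sigma/4$ and $5\sigma/4$. Both bounds are less than $\tau$. This is a valid run of $L$ for the target $f$ and the distribution $D'$. □

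Let $s(h)$ be the expression $\hat s(h)$ with $P$ and $D$ in place of $\hat P$ and $\hat D$. Put $\kappa=(\bar p-p)P(w)/b$, which does not depend on $h$. The next lemma is a weighted analogue of [6, Lemma 4].

**Lemma 4.** *For every hypothesis $h$, we have $E(h)\le s(h)+\kappa\le20\,D'(f\Delta h)$.*

**Proof.** By (1), $D(wh)-\bar pP(wh)=\nu(wh)-(\bar p-p)P(wh)$. Hence

$$s(h)+\kappa=E(h)+\frac{\bar p-p}{b}\,P(w\bar h).$$

By Lemma 2, the last term lies between $0$ and $5P(w\bar h)/c$. The right-hand side is thus at least $E(h)$ and at most $5(M^+(\bar h)+M^-(h))\le20D'(f\Delta h)$. □

**Proposition 5.** *On an admissible input, STEP runs $L$ at most $16/\tau+1$ times and makes $O(q/\tau)$ queries. It returns one of the outputs $h$ of $L$, and $E(h)\le22\eta$.*

**Proof.** The counts follow from Lemma 2. Since $\bar p\le2b/a$, each score is estimated within $\sigma+\sigma+2\sigma=\tau$. By Lemmas 3 and 4, the selected hypothesis satisfies

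$$E(h)\le s(h)+\kappa\le s(h^*)+\kappa+2\tau\le20\eta+2\tau\le22\eta.\qquad\square$$

### 3.3. The SQ and POSQ models are equivalent

**Proposition 6.** *$SQ=POSQ$. More precisely, for every SQ learnable class there is a POSQ algorithm which outputs $h$ with $P(\bar h)+\nu(h)\le\varepsilon$. Its running time and inverse tolerances are polynomial in $n$, $size(f)$ and $1/\varepsilon$, whatever the weight. If the SQ learner outputs hypotheses in $\mathcal C$, so does this algorithm.*

**Proof.** The input $u=w=1$, $a=b=1$ is always admissible, and all its queries are sets. Apply Proposition 5 with $\eta=\varepsilon/22$. Then

$$D(f\Delta h)=pP(\bar h)+\nu(h)\le P(\bar h)+\nu(h)\le\varepsilon.\qquad\square$$

Since $|D(h)-p|\le\varepsilon$, one more query estimates the weight. So the property *Lowerbound* of [6, Section 3.3], the ability to distinguish small weights from larger ones, holds for every SQ learnable class. Also, when $p\le1/2$, the accuracy of $h$ is at least $1-2\varepsilon$ on each class separately. This meets the geometric mean criterion proposed in the conclusion of [6].

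The equality of the models also has a shorter proof. Under $(D+P)/2$, the target has weight at least $1/2$ and its conditional distribution is still $P$. Both oracles for this mixture can be simulated, and the error under $D$ is at most twice the error under the mixture. So Proposition 1 applies with $\gamma=1/2$. To obtain high precision in this way, however, one must ask for an error of order $\varepsilon p$, which leads to positive queries of tolerance $O(\varepsilon p)$. The next section avoids this cost.

## 4. Learning algorithms for imbalanced classes

### 4.1. A boosting algorithm from positive and instance queries

From now on, $L$ is used only at the constant accuracy $\eta=2^{-11}$. By Proposition 5, on an admissible input STEP returns $h$ with

$$P(u\bar h)\le a/64\qquad\text{and}\qquad\nu(wh)\le b/64. \tag{4}$$

For $v:X\to[0,1]$ and a set $B$, define the updated weighting

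$$R(v,B)(x)=\begin{cases}\min(1,16v(x))&\text{if }x\in B,\\ v(x)/4&\text{otherwise.}\end{cases}$$

The algorithm RARE is given in Fig. 2.

```
RARE(ε, γ)
parameter: a (2^-11, q, τ)-learner L; set σ = τ/4

Search for the scale
  w ← 1;  b ← 1
  while b > γ
      y ← estimate of P(w) within σ/16
      z ← estimate of D(w) within σb
      if z ≥ 3b then leave the loop
      g ← STEP(1/16, w, 1/16, b)
      w ← R(w, g)
      if y ≥ 5/8 then b ← b/2
  r ← b

Boosting
  T_0 ← ⌈log2(128/(εr))⌉;  T ← 8·T_0;  u_0 ← 1;  w_0 ← 1
  write a_t = max(2^-t, ε/128) and b_t = max(2^-t, εr/8)
  for t = 1 to T
      h_t ← STEP(u_{t-1}, w_{t-1}, a_{t-1}, b_{t-1})
      u_t ← R(u_{t-1}, complement of h_t)
      w_t ← R(w_{t-1}, h_t)

output: h = {x : x ∈ h_t for at least T/2 values of t}
```

*Fig. 2. Learning a target of unknown and arbitrarily small weight.*

The first stage finds $\rho$ within a constant factor. It shrinks the negative mass $\nu(w)$ until the positive mass becomes visible in $D(w)$. The positive mass may shrink too, so the scale $b$ is halved only in rounds where $P(w)$ is large. We shall see that most rounds are of this kind.

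The second stage lowers the two weighted masses to levels of order $\varepsilon$ and $\varepsilon\rho$, and then holds them there. Thus the positive tolerance stops decreasing at a level which does not depend on $p$.

### 4.2. Proof of the algorithm

**Lemma 7.**

1. *If a measure $\mu$ satisfies $\mu(v)\le d$ and $\mu(vB)\le d/64$, then $\mu(R(v,B))\le d/2$.*
2. *Let $v_0=1$ and $v_t=R(v_{t-1},B_t)$ for $1\le t\le k$. If $x$ lies outside exactly $\ell$ of the sets $B_t$, then $v_t(x)\ne1$ for at most $3\ell/2$ values of $t$.*

**Proof.** For the first claim, $\mu(R(v,B))\le\mu(v)/4+16\mu(vB)\le d/2$.

For the second, write $v_t(x)=4^{-j_t}$, with $j_0=0$. The exponent increases by one in each of the $\ell$ rounds where $x\notin B_t$. In every other round, $j_t=\max(0,j_{t-1}-2)$. If such a round ends with $j_t\ne0$, the exponent has decreased by two. Since $j_k\ge0$, this happens at most $\ell/2$ times. □

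**Lemma 8.** *The search for the scale makes at most $2\log_2(16/\rho)$ calls to STEP, all admissible. It always has $b\ge\rho/16$, and it ends with $r\le\rho\le16r$.*

**Proof.** We first show that, at each test of the loop condition,

$$\nu(w)\le b,\qquad p\le16b,\qquad\gamma\le2b. \tag{5}$$

This is true initially. If (5) holds, the call to STEP is admissible. By (4) and Lemma 7(1), the new weighting has $\nu$-mass at most $b/2$. So (5) is preserved if $b$ is unchanged.

Suppose that $b$ is halved. Since $y\ge5/8$ and $z<3b$, the old values satisfy $P(w)\ge1/2$ and $D(w)\le4b$. By (1), $p\le D(w)/P(w)\le8b$. Also $\gamma<b$. Hence (5) holds with $b/2$ in place of $b$.

In particular, $\rho\le16b$ throughout, and $b$ is halved at most $\log_2(16/\rho)$ times.

Next, consider the first $k$ completed rounds. Denote their hypotheses by $g_1,\dots,g_k$ and the successive weightings by $v_0=1,v_1,\dots,v_k$. Since $u$ is the constant $a=1/16$, (4) gives $P(\bar g_t)\le1/64$. Integrating Lemma 7(2) with respect to $P$, we get

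$$\sum_{t=0}^{k}\big(1-P(v_t)\big)\le\frac32\sum_{t=1}^kP(\bar g_t)\le\frac{3k}{128}.$$

If round $t$ does not halve $b$, then $P(v_{t-1})<3/4$. There are therefore at most $3k/32$ such rounds. At least $k/2$ rounds halve $b$, so $k\le2\log_2(16/\rho)$ and the loop ends.

When it ends, either $b\le\gamma$ or $z\ge3b$. In the second case $D(w)\ge2b$, and

$$p\ge pP(w)=D(w)-\nu(w)\ge b.$$

In both cases $r\le\rho$. □

**Proposition 9** (main result). *Let $L$ be a $(2^{-11},q,\tau)$-learner for $\mathcal C$, let $\varepsilon\in(0,1)$ and let $\gamma\in[0,1]$. For every $f\in\mathcal C$ and every $D$ with $D(f)>0$, RARE outputs a majority vote $h$ of hypotheses of $L$ such that*

$$D_f(\bar h)\le\varepsilon\quad\text{and}\quad D(h\setminus f)\le\varepsilon\rho,\qquad\text{where }\rho=\max(D(f),\gamma).$$

*It is given no information on $D(f)$. Moreover:*

1. *it runs $L$ at most $O\big(\tau^{-1}\log\frac2{\varepsilon\rho}\big)$ times and makes $O\big(q\tau^{-1}\log\frac2{\varepsilon\rho}\big)$ queries;*
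2. *each positive query has tolerance at least $\tau\varepsilon/512$;*
3. *each instance query $\varphi$ has tolerance at least $\tau\varepsilon\rho/512$, and also at least $\tau\varepsilon D(\varphi)/1024$;*
4. *its running time, and the time needed to evaluate a query, are polynomial in the input length, in $1/\tau$, in $\log\frac2{\varepsilon\rho}$ and in the time needed to run $L$ and evaluate its queries and hypotheses.*

**Proof.** By Lemma 8, $p\varepsilon/128\le\varepsilon r/8$. Also $p2^{-t}\le2^{-t}$. Hence $pa_t\le b_t$ for every $t$.

We claim that $P(u_t)\le a_t$ and $\nu(w_t)\le b_t$. This holds for $t=0$. If it holds for $t-1$, the next call is admissible, and (4) and Lemma 7(1) give

$$P(u_t)\le a_{t-1}/2\le a_t,\qquad\nu(w_t)\le b_{t-1}/2\le b_t.$$

This proves the claim. For $t\ge T_0$, the two bounds are $\varepsilon/128$ and $\varepsilon r/8$.

Let $x\in h$. Then $x$ lies outside at most $T/2$ of the sets $h_t$. By Lemma 7(2), $w_t(x)=1$ for at least $T/4$ indices $t\in\{1,\dots,T\}$. At least $T/8$ of them exceed $T_0$. Integrating over $h$ with respect to $\nu$ gives

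$$\frac T8\,\nu(h)\le\sum_{t=T_0+1}^T\nu(w_t)\le T\,\frac{\varepsilon r}8.$$

So $\nu(h)\le\varepsilon r\le\varepsilon\rho$.

A point of $\bar h$ lies outside at most $T/2$ of the sets $\bar h_t$. The same argument, with $u_t$ and $P$, gives $\frac T8P(\bar h)\le T\varepsilon/128$. So $P(\bar h)\le\varepsilon$.

The two stages make $O(\log\frac2{\varepsilon\rho})$ calls to STEP, so item 1 follows from Proposition 5.

Every query, including the two tests in the first stage, is associated with an admissible $(u,w,a,b)$ such that

$$a\ge\varepsilon/128,\qquad b\ge\varepsilon\rho/128. \tag{6}$$

Its tolerance is $\sigma a$ for a positive query and $\sigma b$ for an instance query. An instance query satisfies $\varphi\le w$, so

$$D(\varphi)\le p+\nu(w)\le2b/a. \tag{7}$$

Items 2 and 3 follow from (6), (7) and $\sigma=\tau/4$.

Finally, a weighting is evaluated by evaluating the earlier hypotheses in order, and its values have $O(\log\frac2{\varepsilon\rho})$ bits. Each set $G$ is an arithmetic progression with explicit endpoints. This proves item 4. □

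By item 3, instance probabilities are needed only up to a *relative* error of $\tau\varepsilon/1024$. With an oracle of this kind, even an exponentially rare target from an SQ learnable class is learned to high precision and recall in polynomial time.

The result extends to a randomized $L$ which succeeds with probability at least $1/2$. In the $j$th call to STEP, repeat each run $\lceil\log_2(2j^2/\delta)\rceil$ times. Proposition 5 needs only one good hypothesis, so all calls succeed with probability at least $1-\delta$.

### 4.3. Learning from positive and unlabeled examples

**Proposition 10.** *Under the hypotheses of Proposition 9, let $\delta\in(0,1/2)$ and*

$$Q=\frac q\tau\log_2\frac2{\varepsilon\rho},\qquad N=\frac{Q\log(Q/\delta)}{\tau^2\varepsilon^2}.$$

*There is an algorithm, given no information on $D(f)$, which with probability at least $1-\delta$ outputs $h$ satisfying (2) after drawing $O(N)$ positive examples and $O(N/\rho)$ unlabeled examples.*

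**Proof.** Run RARE and answer its $j$th query by an average over fresh examples, with failure probability at most $\delta/(2j^2)$. As long as the earlier answers are valid, (6) and (7) hold and $j=O(Q)$.

For a positive query, Hoeffding's inequality shows that $O((\sigma a)^{-2}\log(2j/\delta))$ examples suffice. For an instance query, the variance is at most $2b/a$ by (7). Bernstein's inequality then shows that $O((\sigma^2ab)^{-1}\log(2j/\delta))$ examples suffice. The algorithm knows $a$ and $b$, so it can compute these sample sizes. A union bound and (6) finish the proof. □

With $\gamma=0$, almost the whole cost of rarity is thus paid in unlabeled data.

## 5. Lower bounds

### 5.1. Tolerances and number of queries

Let $X=\{0,1\}^n$, let $Y=X\setminus\{\mathbf 0\}$ and let $K=|Y|$. Consider the class $\mathcal E_n$ which consists of $Y$ and of the sets $\{x\}$ and $Y\setminus\{x\}$ for $x\in Y$.

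This class is easy in the SQ model. Inside $Y$, one of the two labels is carried by at most one point $x$. If $D(x)>2\tau$, the $i$th bit of $x$ is found by comparing the mass of that label on the two parts of $Y$ defined by bit $i$. Otherwise, $\emptyset$ or $Y$ has error at most $2\tau$. Trying both labels gives four candidates in all, and testing them yields an error of at most $6\tau$. This takes $O(n)$ queries, and a constant $\tau$ suffices for Proposition 9.

A randomized learner needs only a constant number of queries. It uses $\lceil\log_2(1/\tau)\rceil$ random linear forms over $\mathbb F_2$ instead of the coordinates, and replaces $x$ by the set of points of $Y$ on which these forms agree with $x$. By Markov's inequality, the other points of this set have mass at most $2\tau$ with probability at least $1/2$.

**Proposition 11.** *Let $\varepsilon\le1/8$, let $1/\rho\ge2$ be an integer, and suppose $K\ge\max(1/\varepsilon,1/\rho)$. Consider a possibly randomized algorithm which, for all $f\in\mathcal E_n$ and all $D$ with $\rho\le D(f)\le2\rho$, achieves $D_f(\bar h)\le\varepsilon$ and $D(h\setminus f)\le\varepsilon D(f)$ with probability at least $2/3$. If it uses positive and instance queries, then in the worst case:*

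1. *it makes a positive query of tolerance less than $2\varepsilon$;*
2. *it makes an instance query of tolerance less than $3\varepsilon\rho$, or a positive query of tolerance less than $1/K$;*
3. *if its positive tolerances are at least $\theta$, it makes at least $\log(2/(3\rho))/\log(1+1/\theta)$ positive queries.*

*If it uses examples instead, it needs more than $1/(10\varepsilon\rho)$ unlabeled examples or more than $K/10$ positive examples.*

**Proof.** For item 1, give masses $\rho$ and $2\varepsilon\rho$ to two points $x_1,x_2\in Y$, and the remaining mass to $\mathbf 0$. The positive distributions of the targets $\{x_1\}$ and $Y$ are at total variation distance $2\varepsilon/(1+2\varepsilon)$, which lies strictly between $\varepsilon$ and $2\varepsilon$. If all positive tolerances are at least $2\varepsilon$, the same answers are valid for both targets. But success requires $x_2\notin h$ for the first and $x_2\in h$ for the second.

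For item 2, let $x\in Y$ and take the target $Y\setminus\{x\}$. Let $D_x$ spread mass $\rho$ uniformly on the target, put mass $2\varepsilon\rho$ on $x$ and put the rest on $\mathbf 0$. Let $P_*$ be uniform on $Y$. Let $D_*$ equal $\rho P_*$ on $Y$, with the remaining mass on $\mathbf 0$.

The true positive distribution is at distance $1/K$ from $P_*$, and $D_x$ is at distance at most $\rho/K+2\varepsilon\rho\le3\varepsilon\rho$ from $D_*$. If item 2 fails, we can answer according to $P_*$ and $D_*$, independently of $x$. A hypothesis $h$ succeeds for $x$ only if $x\in Y\setminus h$ and $|Y\setminus h|\le1+\varepsilon K\le K/4$. For a uniformly random $x$, the success probability is thus at most $1/4$.

The same construction proves the claim on examples. With sample sizes at most those stated, the samples are at distance at most $3/10+1/10$ from samples of $D_*$ and $P_*$. The success probability is then at most $1/4+2/5<2/3$.

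For item 3, let $D$ be uniform on $1/\rho$ points of $Y$, and let the target be a random one of these points. A successful hypothesis contains this point and no other point of the support. Answer instance queries exactly, and round positive answers down to multiples of $\theta$. For fixed random bits, $k$ positive queries lead to at most $(1+1/\theta)^k$ outputs. Hence $\rho(1+1/\theta)^k\ge2/3$. □

So the two tolerances of Proposition 9 have the optimal order in $\varepsilon$ and $\rho$, unless exponentially precise positive queries are allowed. For constant $\varepsilon$ and $\delta$, the randomized version of RARE learns $\mathcal E_n$ with $O(\log(1/\rho)\log\log(4/\rho))$ queries and constant positive tolerance. This matches item 3 up to the doubly logarithmic factor.

### 5.2. Learning under a fixed distribution

The algorithm of Proposition 1 runs $L$ on $D$ itself, so it also applies to a learner designed for one distribution. Our algorithms use the fact that $L$ works for all distributions, as the definition of SQ learnability in [6] requires. Without this, the bound on the weight cannot be removed.

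For $n\ge2$, let $\mathcal F_n$ consist of $X=\mathbb F_2^n$ and its affine subspaces of dimension $\lfloor n/2\rfloor$.

**Proposition 12.** *Under the uniform distribution, $\mathcal F_n$ is SQ learnable in polynomial time. However, any POSQ algorithm which reaches error $1/5$ with probability at least $2/3$, using at most $k$ positive queries of tolerance at least $\theta$, has $k/\theta^2\ge2^{\lfloor n/2\rfloor}$.*

**Proof.** The proper subspaces in the class have weight $\omega=2^{-\lceil n/2\rceil}\le1/2$. One statistical query of tolerance $1/8$ therefore recognizes the target $X$. Suppose the target is a proper subspace. If $\varepsilon\ge2\omega$, any proper subspace in the class is an acceptable output. Otherwise $2^n<4/\varepsilon^2$, and we recover $f$ by querying every point with tolerance $2^{-n}/3$.

For the lower bound, put $d=2^{\lfloor n/2\rfloor}$ and choose $f$ uniformly among the proper subspaces in the class. The affine group is transitive on pairs of distinct points. So points and pairs belong to $f$ with the same probabilities as for a uniformly random set of size $d$. For any fixed $\varphi:X\to[0,1]$, the variable $D_f(\varphi)$ therefore has mean $D(\varphi)$ and variance at most $1/(4d)$.

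Consider the run in which every query $\varphi$ receives the answer $D(\varphi)$. This run is valid for the target $X$. With probability at least $2/3$, its output thus has weight at least $4/5$, and hence error greater than $1/5$ on every proper subspace.

Let the oracle for $f$ give the same answers whenever they are valid. By Chebyshev's inequality and a union bound, the two runs coincide except with probability at most $k/(4d\theta^2)$. The failure probability on $f$ is then at least $2/3-k/(4d\theta^2)$. Since it is at most $1/3$, we get $k/\theta^2\ge4d/3$. □

## 6. Conclusion

In distribution-free learning, positive and instance statistical queries are as powerful as labeled ones, and no knowledge of the weight is needed. When high precision and recall are required, the tolerance of the instance queries must scale with the weight. The tolerance of the positive queries need not, and the number of queries grows only logarithmically.

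Some quantitative questions remain. We do not know whether the $O(1/\tau)$ guesses in each call to STEP are necessary. The sample sizes of Proposition 10 grow quadratically in $1/\varepsilon$, whereas our lower bound is linear. Lastly, the output of RARE is a majority vote, and it would be interesting to know when the same bounds can be reached with a hypothesis in the target class.
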